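# Maximum Principle without Dominating Discount: Nonsingular Optimal Controls with Finite Value Are Normal for Almost Every Initial State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aseev and Veliov proved the infinite-horizon maximum principle in normal form, with an explicit adjoint variable, when the discount rate dominates the growth of the trajectories and of the utility. We show that, outside a null set of initial states, domination is needed only on a complement of the controllable subspace of the linearized system. The result concerns globally optimal controls whose value is finite, possibly after a fixed function of time is subtracted. In particular, if the linearized system is controllable, no further condition on discount or growth is required. The initial value of the adjoint variable is the unique Fréchet subgradient of the value function, and the Cauchy formula holds in the dominated directions. For scalar systems controllability can be omitted. A construction based on Nikodym's set shows that in dimension three it cannot. At the critical discount rate the exceptional set can contain any prescribed compact null subset of the line.

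**Keywords:** infinite horizon, Pontryagin maximum principle, normality, value function.

**AMS (MOS) subject classification:** 49K15, 49J52, 91B62

## 1 Introduction

In models of economic growth the adjoint variable of the maximum principle is read as a shadow price. This reading presupposes that the multiplier of the objective functional is nonzero. On an infinite horizon that multiplier may be forced to vanish even though the terminal state is free, and the usual transversality conditions may fail [14].

The standard remedy is a large discount rate. It was introduced for linear systems by Aubin and Clarke [8] and developed for nonlinear autonomous systems by Aseev and Kryazhimskii [3]. Aseev and Veliov [4] treated non-autonomous systems under the *dominating discount* condition

$$\rho>\lambda+r\max\{\lambda,\mu\}. \tag{1}$$

Here $\rho$ is the discount rate, $\lambda$ bounds the rate at which perturbations of the initial state grow, $\mu$ bounds the growth rate of the optimal trajectory, and $r$ is the order of growth of the gradient of the utility. They obtained the normal form, with the adjoint variable given by a Cauchy-type integral.

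Later work has relaxed (1) in several ways.

- In [5, 6, 7] it is replaced by the existence of an integrable majorant.
- Belyakov [9] uses a one-sided differentiability condition on the payoff.
- Aseev [2] expresses the adjoint variable through the conditional cost function.
- Khlopin [16] derives transversality conditions without asymptotic assumptions. These allow a zero multiplier, and they give normality when the gradients of the finite-horizon payoffs are uniformly bounded near the initial state.
- Cannarsa and Frankowska [10] prove the normal form for all initial states if the value function is locally Lipschitz, and for a dense set of initial states if it is only semicontinuous.

Thus, in these works, normality either rests on some regularity of the payoff at infinity or is obtained on a set that may have measure zero.

Our main result, Theorem 1(i), gives the normal form for *almost every* initial state without such regularity. It applies to globally optimal controls with finite value, after subtraction of a fixed function of time if necessary. Domination is required only on a complement of the controllable subspace of the linearized system. It is therefore not required at all if that system is controllable, even when the admissible variations are one-sided and abnormal multipliers exist. The value function is not assumed to be continuous, or even measurable. The adjoint variable is still singled out uniquely, although in the undominated directions it is specified through the value function rather than by an integral. To the best of our knowledge this result is new.

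Theorem 1(ii) is a simpler companion statement, valid at every initial state under a stronger controllability condition. When all directions are dominated it is the known result of [4, 5].

The proof reverses the usual use of needle variations [18]. We start from a *perturbed* initial state and use needles to rejoin the optimal trajectory, so the behaviour of neighbouring trajectories at infinity plays no role. This bounds the value function from below on an open cone. A theorem of Denjoy–Young–Saks type [20, 21] turns the bound into a linear lower derivative almost everywhere.

Related ideas occur elsewhere. Clarke [12, Section 6.4] used monotonicity of the value to obtain calmness for almost all perturbations of inequality constraints. Rifford [19] applied one-dimensional results of Denjoy–Young–Saks type to abnormal minimizers in sub-Riemannian geometry. The reduction to a finite horizon with a prescribed family of tails is in the spirit of [2, 14, 16].

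Section 2 contains the setting and the main theorem, which is proved in Section 3. Section 4 treats scalar and linear systems. Section 5 shows that the restrictions in Theorem 1(i) cannot be dropped. Section 6 applies the result to a growth model in which the discount is never dominating.

## 2 Statement of the problem and main result

We are given an open set $G\subset R^n$, a set $U\subset R^m$, both nonempty, and a number $\rho$ of any sign. Problem $(P)$ is

$$\int_0^\infty e^{-\rho t}g(t,x(t),u(t))\,dt\to\max, \tag{2}$$

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0,\qquad x(t)\in G,\quad u(t)\in U. \tag{3}$$

The only standing assumption is the following regularity condition, essentially that of [4].

**Assumption (A1):** *The functions $f,g,f_x,g_x$ are measurable in $t$ and continuous in $(x,u)\in G\times U$. They are bounded whenever $t$ and $u$ range over bounded sets and $x$ ranges over a compact subset of $G$.*

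Admissible controls are the measurable, locally bounded functions $u:[0,\infty)\to U$. We write $x(\zeta,u;\cdot)$ for the trajectory of $u$ starting at $\zeta\in G$, and $J_T(\zeta,u)$ for the integral in (2) taken along it over $[0,T]$. The pair $(\zeta,u)$ is *complete* if the trajectory exists in $G$ on $[0,\infty)$.

We use two notions of optimality. The first is that of [4].

**Definition 1:** *A control $u_*$ with $(x_0,u_*)$ complete is locally weakly overtaking optimal (LWOO) if, for some $\delta_0>0$,*

$$\liminf_{T\to\infty}\,[J_T(x_0,u)-J_T(x_0,u_*)]\le0$$

*for all complete pairs $(x_0,u)$ with $\operatorname{meas}\{t:u(t)\ne u_*(t)\}\le\delta_0$.*

For the second, fix a function $b:[0,\infty)\to R$ and put

$$J(\zeta,u)=\liminf_{T\to\infty}\,[J_T(\zeta,u)-b(T)],\qquad V(\zeta)=\sup\{J(\zeta,u):(\zeta,u)\text{ is complete}\}.$$

We set $V(\zeta)=-\infty$ if there is no such pair or if $\zeta\notin G$.

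**Definition 2:** *A control $u_*$ with $(x_0,u_*)$ complete is $b$-optimal if $J(x_0,u_*)=V(x_0)$ and this number is finite.*

For $b=0$ this covers ordinary optimality with a convergent integral. Divergent integrals are covered too: a weakly overtaking optimal control (Definition 1 with $\delta_0=\infty$) is $b$-optimal if $J_T(x_0,u_*)-b(T)$ has a finite limit. Every $b$-optimal control is LWOO.

Fix a complete pair $(x_0,u_*)$ with trajectory $x_*$. Let $f_x(t)$ and $g_x(t)$ denote the derivatives at $(t,x_*(t),u_*(t))$. Put

$$\Delta f(t,v)=f(t,x_*(t),v)-f(t,x_*(t),u_*(t)),$$

and define $\Delta g(t,v)$ likewise. Let $Y$ solve $\dot Y=f_x(t)Y$ with $Y(0)$ the identity, and let $Z=(Y^*)^{-1}$. Set

$$q(t)=\int_0^t e^{-\rho\theta}Y(\theta)^*g_x(\theta)\,d\theta,$$

$$y(t,v)=Y(t)^{-1}\Delta f(t,v),\qquad c(t,v)=e^{-\rho t}\Delta g(t,v)-\langle q(t),y(t,v)\rangle .$$

The normal-form Hamilton–Pontryagin function is $\mathcal H(t,x,u,\psi)=e^{-\rho t}g(t,x,u)+\langle f(t,x,u),\psi\rangle$. The solutions of the adjoint equation $\dot\psi=-\mathcal H_x(t,x_*(t),u_*(t),\psi)$ are

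$$\psi_p(t)=Z(t)\,(p-q(t)),\qquad p\in R^n. \tag{4}$$

The *normal form maximum principle* holds with $\psi_p$ if

$$\mathcal H(t,x_*(t),u_*(t),\psi_p(t))=\max_{v\in U}\mathcal H(t,x_*(t),v,\psi_p(t))\quad\text{for a.e. }t.$$

Equivalently, for a.e. $t$,

$$c(t,v)+\langle p,y(t,v)\rangle\le0\qquad\text{for all }v\in U. \tag{5}$$

Introduce the cone and the subspace

$$N=\{a\in R^n:\ \text{for a.e. }t,\ \langle a,y(t,v)\rangle\le0\text{ for all }v\in U\},\qquad N_0=N\cap(-N).$$

The functions $Z(t)a$ with $0\ne a\in N$ are the abnormal multipliers. The space $N_0^\perp$ is spanned by the first-order effects of control variations, and we call it the *controllable subspace*. The control $u_*$ is *nonsingular* if $N_0=\{0\}$. This is much weaker than $N=\{0\}$. For instance, for $\dot x=u\in[0,1]$ every control is nonsingular, while $u_*\equiv1$ has abnormal multipliers.

**Definition 3:** *A subspace $M\subset R^n$ is dominated if there are an integrable function $\ell$ on $[0,\infty)$ and a continuous map $\sigma$ from a neighbourhood of $0$ in $M$ into $G$ with the following properties. First, $\sigma(h)=x_0+h+o(\|h\|)$. Second, for every $h$ in this neighbourhood the pair $(\sigma(h),u_*)$ is complete and*

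$$e^{-\rho t}\,\big|g(t,x(\sigma(h),u_*;t),u_*(t))-g(t,x_*(t),u_*(t))\big|\le\ell(t)\|h\|\quad\text{for a.e. }t. \tag{6}$$

The subspace $M=\{0\}$ is always dominated.

The growth assumption of [5, 6, 7] implies that $R^n$ is dominated, with $\sigma(h)=x_0+h$. So does (1), with $\ell(t)$ a multiple of $e^{-(\rho-\lambda-r\max\{\lambda,\mu\})t}$. Here the bound $\|g_x\|\le\kappa(1+\|x\|^r)$ is understood to hold on the segments joining $x_*(t)$ to $x(x_0+h,u_*;t)$; in [4] it is written for the segments leading to trajectories of nearby controls.

Finally, at a point $x$ where $V$ is finite, let

$$\underline DV(x;h)=\liminf_{\alpha\downarrow0,\ h'\to h}\frac{V(x+\alpha h')-V(x)}{\alpha}.$$

A vector $p$ is a Fréchet subgradient of $V$ at $x$ exactly when $\langle p,\cdot\rangle\le\underline DV(x;\cdot)$.

**Theorem 1.** *Let (A1) hold.*

*(i) For every function $b$ there is a set $E\subset G$ of Lebesgue measure zero, depending only on $V$, with the following property. Let $x_0\in G\setminus E$, let $u_*$ be $b$-optimal, and let $M$ be a dominated subspace with*

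$$N_0\cap M^\perp=\{0\}. \tag{7}$$

*Then there is $p\in R^n$ such that*

$$\underline DV(x_0;h)=\langle p,h\rangle\qquad\text{for all }h\in R^n, \tag{8}$$

*so that $p$ is the unique Fréchet subgradient of $V$ at $x_0$. The normal form maximum principle holds with $\psi_p$, and*

$$\langle\psi_p(t),Y(t)h\rangle=\int_t^\infty e^{-\rho\theta}\langle g_x(\theta),Y(\theta)h\rangle\,d\theta,\qquad t\ge0,\ h\in M, \tag{9}$$

*where the integral converges absolutely.*

*(ii) Let $x_0\in G$ be arbitrary, let $u_*$ be LWOO, and let $M$ be a dominated subspace with $N\cap M^\perp=\{0\}$. Then the normal form maximum principle holds with some $\psi_p$ that satisfies (9).*

For $M=R^n$ the conditions on $N$ and $N_0$ hold automatically, and (9) is the formula of [3, 4]:

$$\psi(t)=Z(t)\int_t^\infty e^{-\rho\theta}Z(\theta)^{-1}g_x(\theta)\,d\theta .$$

At the other extreme, $M=\{0\}$, all growth assumptions disappear.

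**Corollary 1.** *Let (A1) hold and fix $b$. For almost every $x_0\in G$, every nonsingular $b$-optimal control satisfies the normal form maximum principle, with $\psi(0)$ equal to the unique Fréchet subgradient of $V$ at $x_0$.*

## 3 Proof of the main result

Fix a complete pair $(x_0,u_*)$ and a dominated subspace $M$. We use the standard fact that trajectories depend in a $C^1$ way on the initial state [1]. In particular, $\zeta\mapsto x(\zeta,u_*;t)$ has derivative $Y(t)$ at $x_0$.

**Lemma 1.** *For $h\in M$ the integral $I(h)=\int_0^\infty e^{-\rho t}\langle g_x(t),Y(t)h\rangle\,dt$ converges absolutely. For small $h\in M$ the limit below exists, and*

$$\lim_{T\to\infty}[J_T(\sigma(h),u_*)-J_T(x_0,u_*)]=I(h)+o(\|h\|).$$

**Proof.** Let $D_h(t)$ be the left-hand side of (6) without the absolute value. The limit equals $\int_0^\infty D_h\,dt$. For each $t$,

$$D_h(t)=e^{-\rho t}\langle g_x(t),Y(t)h\rangle+o(\|h\|).$$

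Applying (6) to $h/k$ and letting $k\to\infty$, we see that the linear term is bounded in absolute value by $\ell(t)\|h\|$ a.e. Along any sequence $0\ne h_k\to0$, the remainders divided by $\|h_k\|$ tend to zero pointwise and are bounded by $2\ell$. Dominated convergence finishes the proof. □

Choose a countable dense set $U^d\subset U$. Let $\Omega$ be the set of all $\tau>0$ such that, for every $v\in U^d$,

$$\int_\tau^{\tau+\alpha}\big(\|y(t,v)-y(\tau,v)\|+|c(t,v)-c(\tau,v)|\big)\,dt=o(\alpha)\quad\text{as }\alpha\downarrow0 .$$

By Lebesgue's theorem, almost every $\tau$ lies in $\Omega$.

A *packet* is a finite family $(\tau_i,v_i)\in\Omega\times U^d$, $i=1,\dots,k$. Given a packet, put $y_i=y(\tau_i,v_i)$ and $c_i=c(\tau_i,v_i)$, and fix $T_0>\max_i\tau_i$. For small $s\in R^k_+$, let $u_s$ equal $v_i$ on the interval

$$[\tau_i+r_i,\ \tau_i+r_i+s_i),\qquad r_i=\sum_{j<i,\ \tau_j=\tau_i}s_j,$$

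and equal $u_*$ elsewhere. These intervals are disjoint and lie in $[0,T_0]$.

The next lemma is a form of the classical variation formula [18].

**Lemma 2.** *For $(\xi,s)\in R^n\times R^k_+$ near zero there is a point $\zeta(\xi,s)$, depending continuously on $(\xi,s)$, such that*

$$x(\zeta(\xi,s),u_*;T_0)=x(x_0+\xi,u_s;T_0).$$

*With $d=\|\xi\|+\|s\|$, it satisfies*

$$\zeta(\xi,s)=x_0+\xi+\sum_i s_iy_i+o(d), \tag{10}$$

$$J_{T_0}(x_0+\xi,u_s)-J_{T_0}(\zeta(\xi,s),u_*)=\sum_i s_ic_i+o(d). \tag{11}$$

**Proof.** For the control values involved, $f,g,f_x,g_x$ are bounded on a compact tube around the graph of $x_*$ on $[0,T_0]$. Also, $\operatorname{meas}\{u_s\ne u_{s'}\}=O(\|s-s'\|)$. By Gronwall's inequality, $x=x(x_0+\xi,u_s;\cdot)$ exists on $[0,T_0]$ and is Lipschitz in $(\xi,s)$ in the uniform norm. In particular, $\Delta x=x-x_*=O(d)$. Write

$$\frac{d}{dt}\Delta x=f_x(t)\Delta x+\Delta f(t,u_s(t))+R_1(t),$$

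$$g(t,x,u_s)-g(t,x_*,u_*)=\langle g_x(t),\Delta x\rangle+\Delta g(t,u_s(t))+R_2(t).$$

On the needle intervals, whose total length is $O(d)$, the remainders are $O(d)$. Off these intervals they are $O(d)$ uniformly and $o(d)$ for each $t$. Hence $R_1$ and $R_2$ are $o(d)$ in $L^1(0,T_0)$.

For $z=Y^{-1}\Delta x$ we obtain $z(0)=\xi$ and $\dot z=y(t,u_s(t))+Y^{-1}R_1$. By the choice of $\Omega$,

$$z(T_0)=\xi+\sum_is_iy_i+o(d).$$

Integration by parts gives

$$
\begin{aligned}
J_{T_0}(x_0+\xi,u_s)-J_{T_0}(x_0,u_*)&=\int_0^{T_0}\big[\langle\dot q,z\rangle+e^{-\rho t}\Delta g(t,u_s(t))\big]dt+o(d)\\
&=\langle q(T_0),z(T_0)\rangle+\int_0^{T_0}c(t,u_s(t))\,dt+o(d)\\
&=\langle q(T_0),z(T_0)\rangle+\sum_is_ic_i+o(d).
\end{aligned}
$$

The map $\zeta\mapsto x(\zeta,u_*;T_0)$ is a local diffeomorphism at $x_0$ with derivative $Y(T_0)$. Its inverse defines $\zeta(\xi,s)$, and $\zeta(\xi,s)=x_0+z(T_0)+o(d)$. This is (10).

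The same computation without needles shows that

$$J_{T_0}(\zeta(\xi,s),u_*)-J_{T_0}(x_0,u_*)=\langle q(T_0),z(T_0)\rangle+o(d).$$

Subtracting gives (11). □

With each packet we associate two linear maps of $w=(s,h)\in R^k\times M$:

$$\Lambda w=\sum_is_iy_i-h,\qquad \Gamma w=\sum_is_ic_i+I(h).$$

**Lemma 3.** *Suppose that $\Lambda$ maps $R^k\times M$ onto $R^n$. Let $\bar w=(\bar s,\bar h)$ with all $\bar s_i>0$, and let $\varepsilon>0$. Then there is $\delta>0$ with the following property. Whenever $0<\alpha<\delta$ and $\|\eta-\Lambda\bar w\|<\delta$, there is a complete pair $(x_0-\alpha\eta,u)$ such that $\operatorname{meas}\{u\ne u_*\}\le\varepsilon$ and*

$$\lim_{T\to\infty}[J_T(x_0-\alpha\eta,u)-J_T(x_0,u_*)]\ge\alpha(\Gamma\bar w-\varepsilon), \tag{12}$$

*where the limit exists and is finite.*

**Proof.** Let $\Lambda^+$ be a linear right inverse of $\Lambda$. Choose $\varrho>0$ so small that, for $\|z\|\le\varrho$, the vector $w=(s,h)=\bar w+\Lambda^+z$ has all $s_i>0$ and satisfies $\Gamma w\ge\Gamma\bar w-\varepsilon/2$. By (10) and the expansion of $\sigma$,

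$$\zeta(-\alpha\eta,\alpha s)-\sigma(\alpha h)=\alpha\big(\Lambda\bar w+z-\eta+e(\alpha,\eta,z)\big).$$

The function $e$ is continuous in $z$. It tends to zero as $\alpha\downarrow0$, uniformly for $\|z\|\le\varrho$ and $\|\eta-\Lambda\bar w\|\le\varrho$.

Take $\delta\le\varrho/2$ such that $\|e\|\le\varrho/2$ for $\alpha<\delta$. Then $z\mapsto\eta-\Lambda\bar w-e(\alpha,\eta,z)$ maps the ball $\|z\|\le\varrho$ into itself. By Brouwer's theorem it has a fixed point, at which $\zeta(-\alpha\eta,\alpha s)=\sigma(\alpha h)$.

Put $u=u_{\alpha s}$. From time $T_0$ on, $u=u_*$, and the trajectory from $x_0-\alpha\eta$ coincides with $x(\sigma(\alpha h),u_*;\cdot)$. The pair is therefore complete. By (11) and Lemma 1, the limit in (12) exists and equals $\alpha\Gamma w+o(\alpha)$, uniformly in $\eta$ and $z$. Decreasing $\delta$ if necessary gives (12) and the bound on the measure. □

The next lemma belongs to the Denjoy–Young–Saks circle of results (cf. [20, Chapter IX] and [21]). We derive the form that we need from the following theorem [11]: *a real function on $R^n$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere.*

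**Lemma 4.** *Let $V:R^n\to[-\infty,+\infty]$ be arbitrary. Let $\mathcal A$ be the set of points $x$ at which $V$ is finite and for which there are a nonempty open ball $\mathcal B\subset R^n$ and numbers $\kappa$ and $\delta>0$ such that*

$$V(x+\alpha\eta)\ge V(x)-\alpha\kappa\qquad\text{for all }\eta\in\mathcal B,\ 0<\alpha<\delta .$$

*Then $\underline DV(x;\cdot)$ is a finite linear function for all $x\in\mathcal A$ outside a null set.*

**Proof.** We may take $\kappa$ and $\delta$ rational. The ball $\mathcal B$ contains linearly independent rational vectors $e_1,\dots,e_n$. Let $Q$ be the closed convex cone that they generate, let $\pi$ be the linear function with $\pi(e_i)=1$ for all $i$, and put $W=V+\kappa\pi$. A nonzero $h\in Q$ has the form $\pi(h)\eta$ with $\eta\in\operatorname{co}\{e_i\}\subset\mathcal B$. Hence

$$W(x+h)\ge W(x)\qquad\text{for }h\in Q,\ \pi(h)<\delta. \tag{13}$$

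Consequently, $\mathcal A$ is a countable union of sets $A$ with three properties: the data $e_i,\kappa,\delta$ are the same for all points of $A$; the function $|W|$ is bounded on $A$ by some constant $m_0$; and $|\pi(x-x')|<\delta/2$ for $x,x'\in A$. It suffices to treat one such set. Define

$$\Phi(z)=\max\big\{-m_0-1,\ \sup\{W(x):x\in A,\ z-x\in Q\}\big\},\qquad\sup\emptyset=-\infty .$$

This function is bounded and nondecreasing in each direction $e_i$. It is therefore differentiable almost everywhere.

Let $\bar x\in A$ and $|\pi(z-\bar x)|<\delta/2$. Every $x\in A$ then satisfies $\pi(z-x)<\delta$, so (13) gives

$$\Phi(z)\le\max\{-m_0-1,\,W(z)\}. \tag{14}$$

Since also $\Phi\ge W$ on $A$, we have $\Phi=W$ on $A$.

Outside a null set, every $\bar x\in A$ is both a point of differentiability of $\Phi$ and a density point of the closure of $A$. Fix such a point. Near $\bar x$ we have $\Phi>-m_0-1$, and thus $\Phi\le W$ by (14). This yields

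$$\underline DW(\bar x;h)\ge\langle\nabla\Phi(\bar x),h\rangle .$$

By density, $\operatorname{dist}(\bar x+\alpha h,A)=o(\alpha)$. So there are $h_\alpha\to h$ with $\bar x+\alpha h_\alpha\in A$. At these points $W=\Phi$, which yields the opposite inequality. Therefore $\underline DV(\bar x;h)=\langle\nabla\Phi(\bar x),h\rangle-\kappa\pi(h)$. □

**Proof of Theorem 1.** Let $\mathcal K\subset R^n\times R$ consist of the points $(\Lambda w,\Gamma w)$ with $w\in R^k_+\times M$, taken over all packets. Packets can be merged, so $\mathcal K$ is a convex cone.

Suppose that a vector $p$ satisfies

$$\nu+\langle p,\eta\rangle\le0\qquad\text{for all }(\eta,\nu)\in\mathcal K. \tag{15}$$

Taking $h=0$ gives the inequality in (5) for all $t\in\Omega$ and $v\in U^d$, and hence for all $v\in U$ by continuity. Taking $s=0$ and $\pm h$ gives $\langle p,h\rangle=I(h)$ on $M$. Since $\langle\psi_p(t),Y(t)h\rangle=\langle p-q(t),h\rangle$, this is (9). It remains to establish (15) in each case.

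Let $C$ be the projection of $\mathcal K$ to $R^n$. Since $\Omega$ has full measure and $U^d$ is dense, the polar cone of $C$ is contained in $N\cap M^\perp$. Likewise, $C^\perp\subset N_0\cap M^\perp$.

*(i)* Let $E$ be the null set given by Lemma 4 for the value function $V$. By (7), $C$ spans $R^n$. So every packet can be enlarged to one for which $\Lambda$ is onto.

Take such a packet, a vector $\bar w$ with all $\bar s_i>0$, and $\varepsilon>0$. The limit in (12) exists and $J(x_0,u_*)=V(x_0)$ is finite. Lemma 3 therefore gives

$$V(x_0-\alpha\eta)\ge V(x_0)+\alpha(\Gamma\bar w-\varepsilon)\qquad\text{for }0<\alpha<\delta,\ \|\eta-\Lambda\bar w\|<\delta. \tag{16}$$

Thus $x_0\in\mathcal A$. As $x_0\notin E$, there is $p$ satisfying (8), and this $p$ does not depend on the packet. Now (16) shows that

$$-\langle p,\Lambda\bar w\rangle=\underline DV(x_0;-\Lambda\bar w)\ge\Gamma\bar w-\varepsilon .$$

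Letting $\varepsilon\downarrow0$, we get $\Gamma\bar w+\langle p,\Lambda\bar w\rangle\le0$. By continuity this extends to all $\bar w\in R^k_+\times M$, which proves (15).

*(ii)* Now the polar of the convex cone $C$ is $\{0\}$, so $C=R^n$. We claim that $(0,\nu)\in\mathcal K$ implies $\nu\le0$.

Write $(0,\nu)=(\Lambda w,\Gamma w)$ with $w\in R^k_+\times M$. Enlarge the packet so that $\Lambda(R^k_+\times M)$ contains the vectors of a basis and their negatives, and hence equals $R^n$. Let $w_1=((1,\dots,1),0)$, and choose $w_2\in R^k_+\times M$ with $\Lambda w_2=-\Lambda w_1$.

For $\theta>0$ and $0<\varepsilon\le\delta_0$, apply Lemma 3 with $\bar w=w+\theta(w_1+w_2)$ and $\eta=\Lambda\bar w=0$. Definition 1 gives $\Gamma\bar w\le\varepsilon$. Letting $\varepsilon$ and $\theta$ tend to zero proves the claim.

Put $\beta(\eta)=\sup\{\nu:(\eta,\nu)\in\mathcal K\}$. Since $C=R^n$, we have $\beta>-\infty$. The claim gives $\beta(\eta)+\beta(-\eta)\le0$ and $\beta(0)=0$. So $\beta$ is a finite concave function on $R^n$. If $-p$ is a supergradient of $\beta$ at $0$, then $p$ satisfies (15). □

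For $M=\{0\}$, the process constructed in Lemma 3 coincides with $(x_*,u_*)$ after time $T_0$. Hence Corollary 1 remains true under any additional constraint at infinity that is unaffected by changes on bounded time intervals, provided that the constraint is included in the definition of $V$.

## 4 Scalar and linear systems

For two classes of systems nonsingularity need not be checked.

**Corollary 2.** *Let (A1) hold, let $n=1$, and fix $b$. For almost every $x_0\in G$, every $b$-optimal control satisfies the normal form maximum principle.*

**Proof.** Corollary 1 covers the nonsingular controls. If $u_*$ is singular, then for a.e. $t$ we have $\Delta f(t,v)=0$ for all $v$. Replacing $u_*$ by a constant $v$ on a bounded interval then leaves the trajectory unchanged. By optimality, the integral of $e^{-\rho t}\Delta g(t,v)$ over each such interval is nonpositive. Hence, for a.e. $t$, $\Delta g(t,v)\le0$ for all $v\in U^d$, and so for all $v\in U$. Thus (5) holds with any $p$. □

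Next let $G=R^n$ and $f(t,x,u)=A(t)x+B(t,u)$. The matrix $Y$ is then the same for all controls. Fix $v_0\in U$ and put

$$\tilde B(t,v)=Y(t)^{-1}\big(B(t,v)-B(t,v_0)\big).$$

Let $L$ be the orthogonal complement of the set of vectors $a$ such that, for a.e. $t$, $\langle a,\tilde B(t,v)\rangle=0$ for all $v\in U$. Since $y(t,v)=\tilde B(t,v)-\tilde B(t,u_*(t))$, we have $N_0=L^\perp$ for every control. For $\dot x=Ax+Bu$ with $\operatorname{int}U\ne\emptyset$, the space $L$ is Kalman's controllable subspace.

**Corollary 3.** *Let (A1) hold for such a linear system, and fix $b$. In every coset $\bar x+L$, for almost every $x_0$ with respect to the Lebesgue measure of the coset, every $b$-optimal control satisfies the normal form maximum principle. If $L=\{0\}$, this holds for every $x_0$.*

**Proof.** If $L=\{0\}$, the argument for singular controls in Corollary 2 applies. Otherwise let $\Pi$ be the orthogonal projection onto $L$. For a.e. $t$, all the values $\tilde B(t,v)$ lie in $L$. The substitution

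$$x=Y(t)\Big(\bar x+\int_0^tY(\theta)^{-1}B(\theta,v_0)\,d\theta+z\Big)$$

turns $(P)$, for $x_0\in\bar x+L$, into a problem on $L$ with dynamics $\dot z=\Pi\tilde B(t,u)$ and the same payoffs.

The new problem satisfies (A1) and has no singular controls. Its function $q$ is the projection of the original one. Its functions $y$ and $c$ therefore coincide with the original ones for a.e. $t$. Corollary 1 applied on $L$ gives (5). □

## 5 Sharpness of the assumptions

In this section $b=0$. Call an initial state *strictly abnormal* if it has optimal controls and none of them satisfies the normal form maximum principle.

**Theorem 2.** *There are problems satisfying (A1), with $G=R^n$, $U=[0,1]$, absolutely convergent functional and finite continuous value function, of each of the following two kinds.*

*(a) Here $n=1$. Given any $\lambda\ge0$ and any nonempty compact null set $S\subset R$, we have $\rho=\lambda$, $f_x\equiv\lambda$ and $|g_x|\le1$, all controls are nonsingular, and every point of $S$ is strictly abnormal.*

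*(b) Here $n=3$, and the strictly abnormal initial states contain a set of positive measure.*

Part (a) is the case of equality in (1) with $r=0$. If instead $\rho>\lambda$, the whole line is dominated and there are no strictly abnormal states. So at the threshold the exceptional set can jump from the empty set to a set of Hausdorff dimension one. Part (b) shows that (7) cannot be omitted.

**Proof.** *(a)* Choose $\varepsilon_j\in(0,2^{-j}]$, $j\ge1$, such that the $\varepsilon_j$-neighbourhood of $S$ has measure at most $2^{-j}$. With $\chi(\theta)=\max\{0,1-\theta\}$, put

$$a_j(z)=\int_{-\infty}^z\chi\Big(\frac{\operatorname{dist}(\theta,S)}{\varepsilon_j}\Big)d\theta,\qquad W=\sum_ja_j,\qquad k(v)=\sum_j\int_0^v\chi\Big(\frac{\theta}{\varepsilon_j}\Big)d\theta .$$

Then $a_j\in C^1$, $0\le a_j\le2^{-j}$ and $0\le a_j'\le1$. The function $k$ is continuous and concave on $[0,1]$. It is positive for $v>0$, and $k(v)/v\to\infty$ as $v\downarrow0$. Take $\rho=\lambda$ and

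$$
\begin{array}{lll}
f=\lambda x-e^{\lambda t}u, & g=\tfrac12e^{\lambda t}k(u), & t\in[0,1),\\[2pt]
f=\lambda x, & g=e^{\lambda t}a_j(e^{-\lambda t}x), & t\in[j,j+1),\ j\ge1.
\end{array}
$$

All controls are nonsingular, since $y(t,v)=u_*(t)-v$ on $[0,1)$. With $s=\int_0^1u\,dt$, Jensen's inequality gives

$$J(x_0,u)=\tfrac12\int_0^1k(u)\,dt+W(x_0-s)\le\tfrac12k(s)+W(x_0-s),$$

with equality for constant controls. Hence $V$ is finite and continuous.

If $x_0\in S$, then $\operatorname{dist}(x_0-\theta,S)\le\theta$ for $\theta\ge0$, so $W(x_0)-W(x_0-s)\ge k(s)$. The optimal controls are therefore exactly those that vanish a.e. on $[0,1)$. For them the maximum condition requires $\frac12k(v)\le e^{\lambda t}\psi(t)v$ for all $v\in[0,1]$ and a.e. $t<1$. This is impossible.

*(b)* Nikodym [17] constructed a set of full measure in the unit square such that through each of its points passes a line meeting the set in no other point. Let $A_0$ be a compact subset of it with positive measure, and let $e(\theta)=(\cos\theta,\sin\theta)$. Consider

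$$\{(z,\theta)\in A_0\times[0,\pi]:\ z+se(\theta)\notin A_0\text{ for all }s\ne0\}.$$

This set projects onto $A_0$. It is Borel, because its complement in $A_0\times[0,\pi]$ is $\sigma$-compact.

By the Jankov–von Neumann theorem [15], a Borel set in the product of two Polish spaces admits a universally measurable selection over its projection. Lusin's theorem then gives a compact set $A\subset A_0$ of positive measure and a continuous function $\vartheta:A\to[0,\pi]$ such that

$$z+se(\vartheta(z))\notin A\qquad\text{for all }z\in A,\ s\ne0. \tag{17}$$

Define the compact sets

$$\Sigma=\{(z,\vartheta(z)):z\in A\},$$

$$\Sigma_j=\{(z+se(\theta),\theta):\ z\in A,\ -4\le\theta\le\pi+4,\ 4^{-j}\le s\le1\},\qquad j\ge1.$$

The sets $\Sigma_j$ increase with $j$ and do not meet $\Sigma$. Indeed, an equality $(z+se(\theta),\theta)=(z',\vartheta(z'))$ with $z,z'\in A$ and $s>0$ would give $z'-se(\vartheta(z'))\in A$, contrary to (17). Choose smooth functions $w_j:R^3\to[0,1]$ equal to $0$ on $\Sigma$ and to $1$ on $\Sigma_j$.

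Let $\rho=0$ and $x=(z,\theta)\in R^2\times R$, and set

$$
\begin{array}{llll}
\dot z=0, & \dot\theta=8u-4, & g=0, & t\in[0,1),\\[2pt]
\dot z=u\,e(\theta), & \dot\theta=0, & g=\sqrt u, & t\in[1,2),\\[2pt]
\dot z=0, & \dot\theta=0, & g=-2^{1-j}w_j(z,\theta), & t\in[j+1,j+2),\ j\ge1.
\end{array}
$$

For the initial state $(z_0,\theta_0)$, put $\theta_1=\theta(1)\in[\theta_0-4,\theta_0+4]$ and $s=\int_1^2u\,dt$. Then

$$J\le\sqrt s-\sum_{j\ge1}2^{1-j}w_j(z_0+se(\theta_1),\theta_1),$$

with equality if $u$ is constant on $[1,2)$. So $V$ is finite and continuous.

Let $(z_0,\theta_0)\in A\times[0,\pi]$. If $s>0$, choose $j\ge1$ with $4^{-j}\le s\le4^{1-j}$. Then

$$J\le2^{1-j}-\sum_{i\ge j}2^{1-i}<0 .$$

If $s=0$, then $J\le0$, and equality is attained by steering to $\theta_1=\vartheta(z_0)$. Thus optimal controls exist, and all of them vanish a.e. on $[1,2)$. On that interval the maximum condition requires $\sqrt v+v\langle\psi_z(t),e(\theta_1)\rangle\le0$ for all $v\in[0,1]$, where $\psi_z$ is the $z$-component of $\psi$. This is impossible. □

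We do not know whether an example as in (b) exists for $n=2$.

Both requirements in Definition 2 are needed as well. Take $n=1$ and $\rho=0$. For $t<1$ let $\dot x=-u_1$ and $g=\sqrt{u_1}$, with $u_1\in[0,1]$, and for $t\ge1$ let $\dot x=0$. All controls are nonsingular, and no control with $u_1\equiv0$ satisfies the normal form maximum principle.

- *Finite value.* Let $g=x$ for $t\ge1$. Then $u_1\equiv0$ is overtaking optimal for every $x_0$.
- *Global optimality.* Let $g=-(x-u_2)^2$ for $t\ge1$, with a second control $u_2\in[0,1]$. For every $x_0\in[0,1]$, the control $(u_1,u_2)\equiv(0,x_0)$ has payoff $0$ and is LWOO. Indeed, a control that differs from it on a set of finite measure has payoff $-\infty$ if $\int_0^1u_1\,dt>0$, and payoff at most $0$ otherwise.

## 6 An illustrative economic example

Consider a Ramsey model with capital $K$, pollution $P$ and consumption $C$:

$$\int_0^\infty e^{-\rho t}\varphi(C(t))\,dt\to\max,$$

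$$\dot K=F(K,P)-C,\qquad\dot P=Q(K,P),\qquad C\ge0,\qquad(K,P)\in G=(0,\infty)^2 .$$

We assume that $\rho>0$, that $F,Q\in C^2(G)$, and that $Q_K>0$. No concavity or growth condition is imposed on $F$ and $Q$, so increasing returns and ecological tipping points are allowed. The utility $\varphi$ is bounded and continuous on $[0,\infty)$ and of class $C^2$ on $(0,\infty)$, with $\varphi'>0$, $\varphi''<0$ and $\varphi'(0+)=\infty$. The functional converges, and we take $b=0$.

*The discount is never dominating, however large $\rho$ is.* Indeed, $g_x\equiv0$. If $R^2$ were dominated for an optimal control $C_*$, Theorem 1(ii) would give $\psi\equiv0$. Then $C_*(t)$ would maximize the strictly increasing function $\varphi$ on $[0,\infty)$, which is impossible.

*Every control is nonsingular.* Let $a\in N_0$ and $(z_1,z_2)=Z(t)a$. Then $z_1(t)(C_*(t)-v)=0$ for a.e. $t$ and all $v\ge0$, so $z_1\equiv0$. The equation $\dot z_1=-F_Kz_1-Q_Kz_2$ now gives $z_2\equiv0$, and hence $a=0$.

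By Corollary 1, for almost every $(K_0,P_0)$ each optimal control satisfies the normal form maximum principle, with the same initial price $p$ given by (8). Put $\hat\psi=e^{\rho t}\psi$. The maximum condition yields $C_*>0$ and $\varphi'(C_*)=\hat\psi_1$ a.e. Since $C_*$ is locally bounded and $\hat\psi_1$ is continuous, $\hat\psi_1>0$ everywhere. Every optimal path therefore solves

$$
\begin{aligned}
\dot K&=F-(\varphi')^{-1}(\hat\psi_1), &\qquad \dot{\hat\psi}_1&=(\rho-F_K)\hat\psi_1-Q_K\hat\psi_2,\\
\dot P&=Q, & \dot{\hat\psi}_2&=(\rho-Q_P)\hat\psi_2-F_P\hat\psi_1,
\end{aligned}
$$

with initial data $(K_0,P_0,p)$. The right-hand side is $C^1$ on the region $(K,P)\in G$, $\hat\psi_1>0$. Consequently, *for almost every initial state there is at most one optimal path*. In other words, the indifference (Skiba) points of the model form a null set.

Exceptional states do occur. Take $F=K-1$, $Q=K-P$ and $K_0=1$. Any consumption that is positive on a set of positive measure drives capital to zero in finite time. Hence $C\equiv0$ is optimal. It does not satisfy the normal form maximum principle, because $\varphi'(0+)=\infty$.
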